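\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs,tikz}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\sD}{\mathscr{D}([a,b])}
\newcommand{\rT}{\mathbf{T}}
\newcommand{\rP}{\mathbf{P}}
\newcommand{\rN}{\mathbf{N}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{An Area Comparison Proof of the Closed-form\\
Confidence Bounds for Risk Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Liang and Luo that identifies the
distributions of largest and smallest risk in a Wasserstein ball on a bounded
interval. The theorem covers conditional value at risk, spectral and distortion
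risk measures, the entropic risk measure, and certainty equivalents. We
represent a distribution by the region above its distribution function.
Distance then becomes area, and risk becomes area weighted by a function that
increases in both coordinates. Each of the two extremal problems is settled by
one chain of inequalities, for all of these risk measures at once. The proof is
self-contained and needs no smoothness. It also applies to rank-dependent
expected utility with convex utility and weighting functions, which the
original theorem leaves out.
\end{abstract}

\section{Introduction}

A decision maker who cares about rare large losses evaluates a loss
distribution by a risk measure. When only samples are available, this value has
to be bracketed by confidence bounds. If the true distribution is known to lie,
with high probability, in a ball around the empirical one, the best bounds that
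follow are the maximum and the minimum of the risk over that ball.

\citet{liang2023} solved both optimization problems in closed form. For the
supremum distance, the answer is immediate from monotonicity. Their main
theorem concerns the Wasserstein distance, where monotonicity no longer
suffices. It says that risk is maximized by sending the upper tail to the right
endpoint of the interval, and minimized by capping the loss. The same two
distributions are optimal for conditional value at risk (CVaR), the spectral
risk measure (SRM), the distortion risk measure (DRM), the entropic risk measure
(ERM), and the certainty equivalent (CE).

The purpose of this paper is a simpler proof of that theorem. It contributes
the following.

\textbf{(1)} We prove the theorem by comparing two regions of the plane. One
argument covers all five risk measures, with any center and any radius. The
whole optimization step consists of the chains \eqref{eq:up} and \eqref{eq:low}
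and a three-line lemma.

\textbf{(2)} The same argument covers rank-dependent expected utility (RDEU)
whenever its two defining functions are convex and continuous.

\subsection{Related Work}

\paragraph{Confidence bounds by optimization.}
The closest work is \citet[Theorems 4.1 and 4.3, Appendix C]{liang2023}. The
statements and the optimal distributions are theirs, and theirs is the only
earlier proof of the full Wasserstein theorem that we know.
Section~\ref{sec:comp} compares the two proofs. Optimization over a supremum
band appears earlier, for example in \citet{tamkin2019} and
\citet{chandak2021}.

\paragraph{Extremal distributions in a ball.}
Worst-case distortion and spectral risks under Wasserstein constraints are
studied by \citet{boonen2024}, \citet{liu2026} and \citet{gao2026}, among
others. \citet{mao2022} study suprema of Wasserstein balls in stochastic orders.
They show that on the whole line the order-one ball has no upper bound in the
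increasing convex order. For probability vectors, \citet{horodecki2017} and
\citet{hanson2017} prove an analogous result to the one considered here: an
$\ell_1$ ball has a greatest and a least element under majorization.

\paragraph{Rearrangement arguments.}
Our two ingredients are classical. Evaluating a lottery by a measure of the
region above its distribution function, with RDEU as the product case, is the
measure representation of \citet{segal1989}. Comparing two sets through a
threshold on the weight is the argument of the Neyman--Pearson lemma and of the
bathtub principle \citep[Theorem 1.14]{lieb2001}. The cut criterion of
\citet{karlin1963} is a one-dimensional relative, and \citet{fan1954} treat
functionals of the same type under majorization. We use none of these results
as a black box.

\medskip
Section~\ref{sec:pre} fixes notation, and Section~\ref{sec:plane} moves the
problem to the plane. Section~\ref{sec:sol} states the theorems,
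Section~\ref{sec:comp} compares proofs, and Section~\ref{sec:con} concludes.
Complete proofs are in Appendix~\ref{app:proof}.

\section{Preliminaries}
\label{sec:pre}

Fix real numbers $a<b$, and let $\sD$ be the set of cumulative distribution
functions (CDFs) of distributions on $[a,b]$. The word ``increasing'' is meant
in the weak sense, and $z^+=\max\{z,0\}$. The quantile function
$G^{-1}(y)=\inf\{x:G(x)\ge y\}$ satisfies
\begin{equation}
\label{eq:quantile}
G(x)<y\iff x<G^{-1}(y),\qquad 0<y<1.
\end{equation}
We write $F_n$ for the empirical CDF of a sample with order statistics
$X_{(1)}\le\dots\le X_{(n)}$ in $[a,b]$.

\paragraph{Distances.}
The supremum distance and the Wasserstein distance on $\sD$ are
\[
\norm{F-G}_\infty=\sup_x|F(x)-G(x)|,\qquad
\norm{F-G}_1=\int_a^b|F(x)-G(x)|\,dx .
\]
For $p\in\{1,\infty\}$ and $c>0$, put
$B_p(F,c)=\{G\in\sD:\norm{G-F}_p\le c\}$.

\paragraph{Risk measures.}
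A functional $\rT$ on $\sD$ is \emph{monotone} if $G\le H$ pointwise implies
$\rT(G)\ge\rT(H)$. The functionals of interest are defined in
Table~\ref{tab:rm}. For the first three, our assumptions are those of
\citet[Section 2]{liang2023}.
\begin{itemize}
\item SRM: $\phi\ge0$ is increasing and $\int_0^1\phi=1$. CVaR is the case
$\phi(y)=\alpha^{-1}\I\{y\ge1-\alpha\}$.
\item DRM: $g$ is continuous, concave and increasing on $[0,1]$, with $g(0)=0$
and $g(1)=1$.
\item CE: $u$ is continuous, convex and strictly increasing. ERM is the case
$u(x)=e^{\beta x}$, $\beta>0$.
\item Convex RDEU: $v$ and $w$ are continuous, convex and increasing, with
$w(0)=0$ and $w(1)=1$.
\end{itemize}
A prime denotes the right derivative. A continuous convex or concave function
on a compact interval is the integral of its right derivative, which is
monotone. No differentiability assumption is therefore involved.

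\begin{table}[ht]
\centering
\caption{Risk measures and their weights.}
\label{tab:rm}
\medskip
\begin{tabular}{llll}
\toprule
Class & Definition of $\rT(G)$ & Weight $k(x,y)$
 & $\rT(G)$ in terms of $M=\mu_k(A_G)$\\
\midrule
SRM & $\int_0^1\phi(y)G^{-1}(y)\,dy$ & $\phi(y)$ & $a+M$\\[0.7ex]
DRM & $\int_0^\infty g(1-G(x))\,dx$ & $\I\{x\ge0\}\,g'(1-y)$ & $a^++M$\\[0.7ex]
CE & $u^{-1}\bigl(\int u\,dG\bigr)$ & $u'(x)$ & $u^{-1}(u(a)+M)$\\[0.7ex]
Convex RDEU & $\int v\,d(w\circ G)$ & $v'(x)\,w'(y)$ & $v(a)+M$\\
\bottomrule
\end{tabular}
\end{table}

\section{Distribution Optimization in the Plane}
\label{sec:plane}

Given a center $F\in\sD$ and a radius $c>0$, the problems to be solved are
\begin{equation}
\label{eq:opt}
\max_{G\in B_p(F,c)}\rT(G)\qquad\text{and}\qquad\min_{G\in B_p(F,c)}\rT(G).
\end{equation}
When $F=F_n$ and the ball contains the true CDF with probability at least
$1-\delta$, the two optimal values are confidence bounds at that level.

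\subsection{Distance as Area}
Let $R=[a,b)\times(0,1)$, and write $|D|$ for the area of a measurable set
$D\subseteq R$. To $G\in\sD$ we attach the region above its graph,
\[
A_G=\{(x,y)\in R: G(x)<y\}.
\]
Integrating the lengths of vertical sections gives
\begin{equation}
\label{eq:area}
\norm{G-F}_1=|A_G\setminus A_F|+|A_F\setminus A_G| .
\end{equation}

\subsection{Risk as Weighted Area}
A \emph{weight} is an integrable function $k:R\to[0,\infty)$ that is increasing
in each variable. Put $\mu_k(D)=\iint_Dk(x,y)\,dx\,dy$.

\begin{proposition}
\label{prop:weight}
In each row of Table~\ref{tab:rm}, $k$ is a weight and the last column equals
$\rT(G)$. In particular, $\rT(G)$ is an increasing function of $\mu_k(A_G)$.
\end{proposition}

This is Fubini's theorem; see Appendix~\ref{app:weight}. It is the only place
where the individual risk measures enter the proof.

\section{Closed-form Solution}
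\label{sec:sol}

We now state the solutions of \eqref{eq:opt}. The supremum case is included for
completeness, and its short proof is the original one.

\begin{theorem}[Liang and Luo]
\label{thm:sup}
Every monotone $\rT$ is maximized and minimized over $B_\infty(F,c)$,
respectively, by
\[
(\rP_c^\infty F)(x)=\max\{F(x)-c\,\I\{x<b\},0\},\qquad
(\rN_c^\infty F)(x)=\min\{F(x)+c\,\I\{x\ge a\},1\}.
\]
\end{theorem}

For the Wasserstein case, consider the areas
\[
S^+(s)=\int_a^b(F(x)-s)^+\,dx\quad(0\le s\le1),\qquad
S^-(t)=\int_t^b(1-F(x))\,dx\quad(a\le t\le b).
\]
Both are continuous and decreasing, with $S^+(1)=S^-(b)=0$. Let $h$ be the least
$s$ with $S^+(s)\le c$, and let $m$ be the least $t$ with $S^-(t)\le c$. By
continuity,
\begin{equation}
\label{eq:level}
S^+(h)=c\ \text{ if }h>0,\qquad S^-(m)=c\ \text{ if }m>a .
\end{equation}
Define two elements of $\sD$ by
\begin{equation}
\label{eq:PN}
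(\rP_c^1F)(x)=\begin{cases}\min\{F(x),h\},&x<b,\\1,&x\ge b,\end{cases}
\qquad
(\rN_c^1F)(x)=\begin{cases}F(x),&x<m,\\1,&x\ge m.\end{cases}
\end{equation}
The first moves the top $1-h$ of the probability mass to $b$. The second caps
the loss at $m$.

\begin{theorem}
\label{thm:was}
Let $F\in\sD$ and $c>0$. Then $\rP_c^1F$ and $\rN_c^1F$ belong to $B_1(F,c)$,
and for every weight $k$ and every $G\in B_1(F,c)$,
\[
\mu_k(A_{\rN_c^1F})\le\mu_k(A_G)\le\mu_k(A_{\rP_c^1F}).
\]
Consequently $\rP_c^1F$ maximizes, and $\rN_c^1F$ minimizes, every SRM, DRM, CE
and convex RDEU over $B_1(F,c)$. This includes CVaR and ERM.
\end{theorem}

Figure~\ref{fig:proof} shows the reason. A competitor $G$ adds to $A_F$ a set
$D$ of area at most $c$, while $\rP_c^1F$ adds a set $D^*$ of area $c$. Since
$G$ is increasing, all of $D\setminus D^*$ lies below and to the left of all of
$D^*\setminus D$. So $D^*$ is at least as heavy as $D$. For the minimum, the
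same holds for the sets removed from $A_F$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=4]
\fill[black!15] (0,0)--(0.13,0)--(0.63,0.5)--(0.5,0.5)--cycle;
\fill[black!50] (0.63,0.5)--(1,0.5)--(1,0.87)--cycle;
\draw (0,0) rectangle (1,1);
\draw[thick] (0,0)--(1,1);
\draw[thick,dashed] (0.13,0)--(1,0.87);
\draw[dotted] (0,0.5)--(1,0.5);
\node[left] at (0,0.5) {$h$};
\node[below] at (0,0) {$a$}; \node[below] at (1,0) {$b$};
\node at (0.22,0.32) {$F$}; \node at (0.46,0.22) {$G$};
\begin{scope}[shift={(1.4,0)}]
\fill[black!15] (0,0)--(0.5,0.5)--(0.5,0.63)--(0,0.13)--cycle;
\fill[black!50] (0.5,0.63)--(0.87,1)--(0.5,1)--cycle;
\draw (0,0) rectangle (1,1);
\draw[thick] (0,0)--(1,1);
\draw[thick,dashed] (0,0.13)--(0.87,1);
\draw[dotted] (0.5,0)--(0.5,1);
\node[below] at (0.5,0) {$m$};
\node[below] at (0,0) {$a$}; \node[below] at (1,0) {$b$};
\node at (0.32,0.22) {$F$}; \node at (0.22,0.46) {$G$};
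\end{scope}
\end{tikzpicture}
\caption{The sets $D\setminus D^*$ (light) and $D^*\setminus D$ (dark) for the
maximum (left) and the minimum (right).}
\label{fig:proof}
\end{figure}

\paragraph{Empirical center.}
We check that for $F=F_n$ the operators \eqref{eq:PN} are those of
\citet{liang2023}. Put $X_{(0)}=a$. Summing horizontal and vertical strips,
respectively, gives for $0\le i\le n$
\[
S_i^+:=S^+\bigl(1-\tfrac in\bigr)=\sum_{j=1}^i\frac{b-X_{(n+1-j)}}n,\qquad
S_i^-:=S^-(X_{(n-i)})=\sum_{j=1}^i\frac{j\,(X_{(n+1-j)}-X_{(n-j)})}n .
\]
The functions $S^\pm$ are affine between these nodes, and strictly decreasing
while positive. Let $i^\pm$ be the first index with $S_i^\pm\ge c$. Linear
interpolation yields
\[
h=1-\frac{i^+}n+\frac{S^+_{i^+}-c}{b-X_{(n+1-i^+)}},\qquad
m=X_{(n-i^-)}+\frac n{i^-}\bigl(S^-_{i^-}-c\bigr).
\]
Thus $1-h$ is their mass $p_b$, and $m$ is their atom $b^-$.\footnote{We read
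their Theorem 4.3 in accordance with their Proposition C.1 and their algorithms.
Its display prints $\mathbf O,\rP$ for $\rP,\rN$, and the formula for $b^-$
prints $S_n^-$ for $S^-_{i^-}$.}
If $i^+$ or $i^-$ does not exist, \eqref{eq:PN} gives the point mass at $b$ or
at $a$, respectively.

\begin{remark}
As in the original, a one-sided bound needs only one endpoint. Suppose $G$ is
supported on $(-\infty,b]$, and choose any $a<X_{(1)}$. Replacing $G(x)$ by
$G(x)\I\{x\ge a\}$ neither increases its distance from $F_n$ nor decreases a
monotone risk, so the upper bound still applies. For the lower bound on
$[a,\infty)$, choose $b>X_{(n)}$ and use $\max\{G(x),\I\{x\ge b\}\}$.
\end{remark}

\begin{remark}
\label{rem:convex}
Convexity cannot be dropped. Take $[a,b]=[0,1]$, $c=1/2$, and $F$ the point mass
at $0$. Then $\rP_c^1F$ is uniform on $\{0,1\}$. The point mass at $1/2$ is also
feasible, and it has a larger expected utility whenever the utility is strictly
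concave. So the conclusion fails for general RDEU, and for ERM with $\beta<0$.
\end{remark}

\section{Comparison with Other Proofs}
\label{sec:comp}

\subsection{The Original Proof}
\citet[Appendix C]{liang2023} begin with the maximization of a CE. After an
integration by parts, they take an optimizer and use a reflection to place it
below $F$. They then restrict attention to the boundary of the ball, locate a
crossing of a competitor with the candidate by a case analysis, and compare $u'$
with its value at the crossing. The minimization is left to a similar argument.
SRM and DRM are handled by rewriting the problem and the operators for quantile
functions and appealing to the same steps again.

Their last step is the one-dimensional ancestor of our Lemma~\ref{lem:swap}. The
preparatory steps are not needed in the plane. We compare every feasible $G$
directly with the candidate, so no optimizer is assumed to exist. The inclusion
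$A_G\subseteq A_F\cup D$ replaces the reflection, and the inequality $|D|\le c$
replaces the passage to the boundary. No crossing point is located. Since the
weight may depend on both coordinates, there is no second problem for quantile
functions.

\subsection{Proofs through Stochastic Orders}
One could also work in the increasing convex order, in the spirit of
\citet{mao2022}. That route bounds the stop-loss transform from below and the
integrated quantile function from above. It then needs the theorem that these
two transforms describe the same order \citep[Section 4.A]{shaked2007}, and the
fact that each class of risk measures respects this order. Our proof needs
neither, and it yields the order statement as a special case. Indeed,
Theorem~\ref{thm:was} with $k=u'(x)$, for $u$ increasing and convex, says that
$\rN_c^1F$ and $\rP_c^1F$ are the least and greatest elements of $B_1(F,c)$ in
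the increasing convex order.

\section{Conclusion}
\label{sec:con}
The risk measures in the theorem of Liang and Luo share their optimizers because
each of them weighs the region above the CDF by a coordinatewise increasing
function. With this description, the theorem follows from the fact that a CDF is
increasing. The argument is tied to the order-one Wasserstein distance, since it
relies on the identity \eqref{eq:area} between distance and area.

\appendix

\section{Proof of Theorems}
\label{app:proof}

We use the following form of the bathtub argument.

\begin{lemma}
\label{lem:swap}
Let $D,D^*\subseteq R$ be measurable with $|D|\le|D^*|$. Suppose that $x\le x'$
and $y\le y'$ whenever $(x,y)\in D\setminus D^*$ and $(x',y')\in D^*\setminus D$.
Then $\mu_k(D)\le\mu_k(D^*)$ for every weight $k$.
\end{lemma}

\begin{proof}
After removing $D\cap D^*$ from both sets, we may assume that they are disjoint.
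If $D^*$ is empty, then $|D|=0$ and we are done. Otherwise let
$\lambda=\inf_{D^*}k\ge0$. The hypothesis gives $k\le\lambda$ on $D$, so
$\mu_k(D)\le\lambda|D|\le\lambda|D^*|\le\mu_k(D^*)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:was}}

\begin{proof}
Write $P=\rP_c^1F$ and $N=\rN_c^1F$. Both are feasible, since
$\norm{P-F}_1=S^+(h)\le c$ and $\norm{N-F}_1=S^-(m)\le c$. By \eqref{eq:PN},
their regions in $R$ are
\[
A_P=A_F\cup\{y>h\},\qquad A_N=A_F\cap\{x<m\}.
\]
Fix a weight $k$ and a CDF $G\in B_1(F,c)$.

\emph{Maximum.} If $h=0$, then $A_P=R$ and there is nothing to prove. Otherwise
let
\[
D=A_G\setminus A_F,\qquad D^*=\{y>h\}\setminus A_F .
\]
By \eqref{eq:area} and \eqref{eq:level}, $|D|\le c=S^+(h)=|D^*|$. A point
$(x,y)\in D\setminus D^*$ lies in $A_G$ and has $y\le h$. A point
$(x',y')\in D^*\setminus D$ lies outside $A_G$ and has $y'>h$. Therefore
\begin{equation}
\label{eq:up}
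G(x)<y\le h<y'\le G(x').
\end{equation}
So $y<y'$, and $x<x'$ because $G$ is increasing. By Lemma~\ref{lem:swap},
\[
\mu_k(A_G)\le\mu_k(A_F)+\mu_k(D)\le\mu_k(A_F)+\mu_k(D^*)=\mu_k(A_P).
\]

\emph{Minimum.} If $m=a$, then $A_N=\emptyset$ and there is nothing to prove.
Otherwise let
\[
D=A_F\setminus A_G,\qquad D^*=A_F\cap\{x\ge m\}.
\]
Again $|D|\le c=S^-(m)=|D^*|$. A point $(x,y)\in D\setminus D^*$ lies outside
$A_G$ and has $x<m$. A point $(x',y')\in D^*\setminus D$ lies in $A_G$ and has
$x'\ge m$. Therefore $x<x'$, and
\begin{equation}
\label{eq:low}
y\le G(x)\le G(x')<y'.
\end{equation}
By Lemma~\ref{lem:swap},
\[
\mu_k(A_G)\ge\mu_k(A_F)-\mu_k(D)\ge\mu_k(A_F)-\mu_k(D^*)=\mu_k(A_N).
\]
The assertion about risk measures now follows from
Proposition~\ref{prop:weight}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:weight}}
\label{app:weight}

\begin{proof}
Each $k$ in Table~\ref{tab:rm} is a function of $x$ times a function of $y$,
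both nonnegative, increasing and integrable. Hence it is a weight.

By \eqref{eq:quantile}, the horizontal section of $A_G$ at height $y$ is
$[a,G^{-1}(y))$. For SRM this gives
\[
\mu_k(A_G)=\int_0^1\phi(y)\bigl(G^{-1}(y)-a\bigr)\,dy=\rT(G)-a .
\]
For convex RDEU it gives
\[
\mu_k(A_G)=\int_0^1w'(y)\bigl(v(G^{-1}(y))-v(a)\bigr)\,dy
=\int v\,d(w\circ G)-v(a).
\]
Here we used that $G^{-1}(Y)$ has CDF $w\circ G$ when $Y$ has density $w'$, again
by \eqref{eq:quantile}. The case $v=u$, $w(y)=y$ gives the CE row.

The vertical section of $A_G$ at $x$ is $(G(x),1)$. For DRM this gives
\[
\mu_k(A_G)=\int_a^b\I\{x\ge0\}\,g(1-G(x))\,dx=\rT(G)-a^+,
\]
since $g(1-G(x))$ equals $1$ for $x<a$ and $0$ for $x\ge b$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sup}}

\begin{proof}
Both $\rP_c^\infty F$ and $\rN_c^\infty F$ lie in $\sD$ and differ from $F$ by at
most $c$ everywhere. If $G\in B_\infty(F,c)$, then $|G-F|\le c$ and $0\le G\le1$
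give $\rP_c^\infty F\le G\le\rN_c^\infty F$ on $[a,b)$. The three functions agree
outside $[a,b)$. Monotonicity of $\rT$ finishes the proof.
\end{proof}

\end{document}
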